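\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\operatorname{cut}}

\title{A Simple Hardness Proof for Product Design\\ Based on Collaborative Tagging Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of tagged products can be used to train one Naive Bayes classifier per tag. The Tag Maximization problem asks for the attribute values that maximize the predicted number of desirable tags. Das, Das and Hristidis introduced this problem and sketched a two-stage proof that it is NP-complete, already for boolean attributes and a single product. We give a short, complete proof by one reduction from Max-Cut. The training products are the unit vectors and their complements, each tag marks two of them, and the score of a product is an increasing affine function of the size of the corresponding cut. The same dataset and calculation cover both raw and smoothed frequencies. In an independent section, we obtain the approximation guarantees of the same authors by a short induction. This needs a change to their compression rule, and we show by example that the original rule can fail.
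\end{abstract}

\noindent\textbf{Keywords:} tag maximization, Naive Bayes, NP-completeness, Max-Cut

\section{Introduction}

\noindent\textbf{Motivation:}
Tags such as \texttt{lightweight} or \texttt{reliable} record what customers think of existing products. Das, Das and Hristidis~\cite{DDH11,DDH13} proposed learning how tags depend on attributes, and then searching for products that would be tagged favorably. Their main complexity theorem says that this search is NP-complete. It is the reason for the exact, approximate and heuristic algorithms that make up the rest of their work.

\smallskip\noindent\textbf{Tag Maximization Problem:}
The input is a table whose rows are products and whose columns are attributes and tags. Each desirable tag has a Naive Bayes classifier trained on the table. The score of a candidate product is the sum of the probabilities that these classifiers assign to it, and the goal is to find the $k$ candidates of highest score.

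\smallskip\noindent\textbf{Novelty, Technical Challenges and Approaches:}
A reduction cannot choose the classifiers freely. They all come from one table, so the rows added for one tag become negative examples for the others. Moreover, the frequencies in~\cite{DDH13} are smoothed, so a constraint cannot be enforced by a zero probability.

The proof sketch in~\cite[Section~3]{DDH13} goes from 3SAT to a minimization problem, and from there to Tag Maximization. It uses two rows per clause and recognizes a satisfying assignment by its zero score. Under smoothing all scores are positive, and a further argument is needed to separate satisfying assignments from the others.

We use a fixed set of rows in which every attribute column is half zeros and half ones. An attribute that is balanced on the tagged rows is then automatically balanced on the untagged rows, and it cancels from the classifier exactly. Each of our classifiers therefore reads just two attributes, and a pair of classifiers tests whether an edge is cut. The proof needs no intermediate problem, no replication of rows and no error estimates.

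\smallskip\noindent\textbf{Summary of Contributions:}
\begin{itemize}
\item We prove the NP-completeness theorem by one reduction, with or without smoothing. The only outside fact used is the NP-completeness of Max-Cut (Section~\ref{comp}).
\item We give a short proof of the approximation bounds stated in~\cite{DDH13}, for a corrected version of the algorithm (Section~\ref{app}).
\end{itemize}

\section{Problem Framework}
\label{prelim}

We use the model of~\cite{DDH13}. A dataset has $n$ rows, each consisting of values for $m$ boolean attributes $A_1,\dots,A_m$ and a set of tags. A tag $T_j$ splits the rows into a tagged class $T_j$ and an untagged class $T_j'$, both assumed nonempty. If a class $X$ has $n_X$ rows, of which $n_X(a_i)$ have $A_i=a_i$, the estimates are
\[
\Pr(X)=\frac{n_X}{n},\qquad \Pr(a_i\mid X)=\frac{n_X(a_i)+s}{n_X+2s}.
\]
Here $s\ge0$ is a fixed rational number. This is the $m$-estimate~\cite{Cestnik} with uniform prior and weight $2s$. The value $s=1$ gives Laplace smoothing, and $s=0$ gives raw frequencies.

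For a product $o=(a_1,\dots,a_m)\in\{0,1\}^m$, the Naive Bayes \emph{odds} of $T_j$ are
\begin{equation}\label{odds}
W_j(o)=\frac{\Pr(T_j)}{\Pr(T_j')}\prod_{i=1}^m\frac{\Pr(a_i\mid T_j)}{\Pr(a_i\mid T_j')}.
\end{equation}
This is $1/R_j$ in the notation of~\cite{DDH13}. The \emph{score} of $o$ for a set $T^d$ of $z$ desirable tags is
\begin{equation}\label{score}
\E(o,T^d)=\sum_{T_j\in T^d} g\bigl(W_j(o)\bigr),\qquad g(x)=\frac{x}{1+x}.
\end{equation}
When $s=0$, we put $g(\infty)=1$ and exclude products whose odds are $0/0$. Neither case arises in our reduction.

\medskip\noindent\textbf{TAG MAXIMIZATION PROBLEM:}
\emph{From a dataset and a set $T^d$, compute $k$ products of highest score.}

\medskip\noindent
For $k=1$, the decision version asks whether some product has score at least a given rational threshold.

\section{Complexity Analysis}
\label{comp}

For a simple graph $G$ on vertices $1,\dots,m$ and a vector $o\in\{0,1\}^m$, let $\cut(o)$ be the number of edges $\{u,v\}$ with $a_u\ne a_v$. Given $G$ and an integer $K$, Max-Cut asks whether $\cut(o)\ge K$ for some $o$. This problem is NP-complete~\cite{GJS}, and we may assume $m\ge3$.

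\begin{theorem}\label{main}
For every fixed rational $s\ge0$, the decision version of Tag Maximization with boolean attributes and $k=1$ is NP-complete.
\end{theorem}

\begin{proof}
The score of a product can be evaluated exactly in polynomial time, so the problem is in NP.

\emph{The dataset.} Given a graph $G$ with $h$ edges, take as rows the unit vectors $e_1,\dots,e_m$ and their bitwise complements $\bar e_1,\dots,\bar e_m$. For each edge $\{u,v\}$, create two desirable tags: $T_{uv}$ on the rows $e_u,\bar e_v$, and $T_{vu}$ on the rows $e_v,\bar e_u$.

\emph{One tag.} Every attribute column has $m$ zeros and $m$ ones. The two rows tagged $T_{uv}$ differ in every column other than $u$ and $v$. Such a column is balanced in both classes, so it contributes a factor $1$ to~\eqref{odds}.

Both tagged rows have $1$ in column $u$ and $0$ in column $v$. In either column, this shared value occurs in $2$ tagged and $m-2$ untagged rows, while the other value occurs in $0$ tagged and $m$ untagged rows. With $p=1/(1+s)$ and $q=1/(m-1+s)$, the two values contribute, respectively, the factors
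\[
\alpha=\frac{1+p}{1-q}\qquad\text{and}\qquad\beta=\frac{1-p}{1+q}.
\]
Since $0<q<p\le1$, we have $\alpha>\beta\ge0$ and $\alpha\beta=(1-p^2)/(1-q^2)<1$. The prior odds are $\pi=1/(m-1)<1$.

\emph{One edge.} Let $x,y$ be the odds of $T_{uv}$ and $T_{vu}$ at $o$. If $a_u=a_v$, both equal $\pi\alpha\beta$. If $a_u\ne a_v$, they are $\pi\alpha^2$ and $\pi\beta^2$ in some order. Thus $xy=(\pi\alpha\beta)^2<1$ in both cases, and $x+y$ is larger in the second case, by $\pi(\alpha-\beta)^2$. Since
\[
g(x)+g(y)=1-\frac{1-xy}{1+xy+(x+y)},
\]
the contribution $C=g(\pi\alpha^2)+g(\pi\beta^2)$ of a cut edge exceeds the contribution $U=2g(\pi\alpha\beta)$ of an uncut edge. Summing over the edges gives
\begin{equation}\label{identity}
\E(o,T^d)=Uh+(C-U)\cut(o).
\end{equation}
Hence $G$ has a cut of size at least $K$ if and only if some product scores at least $Uh+(C-U)K$. The dataset and this rational threshold are computable in polynomial time.
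\end{proof}

\begin{example}
Table~\ref{tab} shows the dataset for the path with edges $\{1,2\}$ and $\{2,3\}$. For $s=1$ we get $\alpha=9/4$, $\beta=3/8$ and $\pi=1/2$, so $C\approx0.78$ and $U\approx0.59$. For $s=0$ and any graph, $\beta=0$ and~\eqref{identity} becomes
\[
\E(o,T^d)=\frac{4(m-1)}{m^2}\,\cut(o).
\]
\end{example}

\begin{table}[htb]
\centering
\caption{The dataset for a path on three vertices}\label{tab}
\smallskip
\begin{tabular}{|c|ccc|cccc|}\hline
&\multicolumn{3}{c|}{Attributes}&\multicolumn{4}{c|}{Tags}\\ \hline
Row&$A_1$&$A_2$&$A_3$&$T_{12}$&$T_{21}$&$T_{23}$&$T_{32}$\\ \hline
$e_1$&1&0&0&1&0&0&0\\
$e_2$&0&1&0&0&1&1&0\\
$e_3$&0&0&1&0&0&0&1\\
$\bar e_1$&0&1&1&0&1&0&0\\
$\bar e_2$&1&0&1&1&0&0&1\\
$\bar e_3$&1&1&0&0&0&1&0\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Variants of the Model:}
If the $m$-estimate takes the overall frequency of a value as its prior, the proof is unchanged, since that frequency is $1/2$ in our dataset. If the designed product must differ from every training row, add four isolated vertices to $G$. Setting their attributes to $1,1,0,0$ meets the requirement and does not affect the score.

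\section{Approximation Algorithm}
\label{app}

This section is independent of Theorem~\ref{main}. The algorithm PA of~\cite[Section~5.1]{DDH13} divides the tags into $z/z'$ groups of constant size $z'$. For each group it fixes the attributes one at a time, discarding candidates whose \emph{probabilities} are close to those of a retained candidate. We keep this outline but compare \emph{odds}. Appending the same attribute value to two candidates leaves the ratio of their odds unchanged, so earlier errors are never amplified.

We take $k=1$ and $s>0$; the original analysis also assumes positive likelihoods. Let $\epsilon\in(0,1]$ be rational, and put $\sigma=\epsilon/(2m)$. For a larger $\epsilon$, use $\epsilon=1$. For a partial product $b\in\{0,1\}^i$, define $W_j(b)$ by~\eqref{odds} using only the first $i$ attributes. The \emph{cell} of $b$ for a tag group $H$ is the integer vector
\[
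\bigl(\lfloor\log_{1+\sigma}W_j(b)\rfloor\bigr)_{T_j\in H}.
\]

\noindent\textbf{Algorithm Odds-PA:}
\begin{enumerate}
\item For each group $H$:
\begin{enumerate}
\item Let $S_0$ consist of the empty vector.
\item For $i=1,\dots,m$, extend every member of $S_{i-1}$ by $0$ and by $1$. Form $S_i$ by keeping any one extension from each occupied cell.
\item Let $o_H$ maximize $\E(\cdot,H)$ over $S_m$.
\end{enumerate}
\item Return the product $o_H$ with the largest $\E(o_H,T^d)$.
\end{enumerate}

The following example shows why we change the rule.

\begin{example}
Take $N$ copies of each of the rows $00,01,10,11$. Put $T_1$ on all rows except the copies of $01$, and $T_2$ on the rows with $A_2=1$. As $N\to\infty$, the probabilities of $(T_1,T_2)$ tend to
\[
00:\ (1,0),\qquad 10:\ (1,0),\qquad 01:\ (1/4,1),\qquad 11:\ (1,1).
\]
The $T_2$ probabilities of $00$ and $10$ are exactly equal, because $A_1$ is balanced in both classes of $T_2$. Run the original PA with both tags in one group. Its first iteration compares $00$ and $10$, and for large $N$ their probabilities agree within relative error $\sigma$. It may therefore keep $00$ and delete $10$. (The choice of representative is left open in~\cite{DDH13}, whose worked example also keeps a lower-scoring product at one step.) The product $11$ is then never generated, and the ratio of the output to the optimum tends to $5/8$. This violates the bound $1/(1+\epsilon)$ whenever $\epsilon<3/5$.
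\end{example}

\begin{theorem}\label{ptas}
For each group $H$, Odds-PA has the following properties.
\begin{enumerate}
\item Every product $o$ has a counterpart $o'\in S_m$ with $\E(o,H)\le(1+\sigma)^m\,\E(o',H)$.
\item $\E(o_H,H)\ge\frac1{1+\epsilon}\max_o\E(o,H)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part 1]
Fix $o=(a_1,\dots,a_m)$. We claim that each $S_i$ contains a vector $b$ with
\[
W_j(a_1,\dots,a_i)\le(1+\sigma)^i\,W_j(b)\qquad\text{for all }T_j\in H.
\]
This holds for $i=0$. Appending $a_{i+1}$ to both vectors multiplies both sides by the same factor. Replacing $(b,a_{i+1})$ by the vector kept from its cell loses at most a factor $1+\sigma$. The claim follows by induction. Now take $i=m$, and use that $g$ is increasing and $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Part 2]
Apply Part 1 to a maximizer, and note that $(1+\sigma)^m\le e^{\epsilon/2}\le1+\epsilon$.
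\end{proof}

\begin{theorem}
Suppose the tags are divided into $z/z'$ groups of constant size $z'$. Then:
\begin{enumerate}
\item Odds-PA returns a product whose score is at least $\frac{z'}{z(1+\epsilon)}$ times the optimum.
\item Its running time is polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part 1]
Some group $H$ supplies at least a fraction $z'/z$ of the score of an optimal product. Apply Theorem~\ref{ptas} to that group, and use $\E(o_H,T^d)\ge\E(o_H,H)$.
\end{proof}

\begin{proof}[Proof of Part 2]
The prior odds and all likelihood ratios lie in $[1/B,B]$, where $B=\max\{n,(n+2s)/s\}$. The odds of any partial product thus lie in $[B^{-m-1},B^{m+1}]$. Each cell coordinate therefore takes at most $L=O(m^2\epsilon^{-1}\log n)$ values, and $|S_i|\le L^{z'}$. Cells can be computed exactly by comparing the odds with the $O(L)$ relevant powers of $1+\sigma$. All these numbers are rationals of polynomial length.
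\end{proof}

\section{Related Work}

\noindent\textbf{Tag maximization:}
The problem, the NP-completeness statement, the grouping of tags and the form of the approximation bounds are due to Das, Das and Hristidis~\cite{DDH11,DDH13}. Their reduction is the closest earlier argument, and from it we take the device of putting a tag on two rows that disagree on all irrelevant attributes. We add the balanced set of rows shared by all tags, which controls the untagged class, and the exact identity~\eqref{identity}. Some control of the untagged class is needed even without smoothing. In the four-row example of~\cite[Section~3]{DDH13}, the satisfying assignment $1100$ has likelihood zero under both $T_1$ and $T_1'$, so its odds are $0/0$. Extra untagged rows repair that defect, but they do not restore a zero score under smoothing.

\smallskip\noindent\textbf{Sums of logistic functions:}
The score~\eqref{score} is a sum of logistic functions of affine forms. Udell and Boyd~\cite{UB} prove NP-hardness of maximizing sums of sigmoidal functions over convex sets. Akchen and Mi\v{s}i\'c~\cite{AM} treat logistic sums over binary attributes. Their first version reduces from MAX 3SAT, and the journal version proves hardness for two logistic terms by a reduction from Partition. In these problems the coefficients are part of the input. Transferring such a proof to Tag Maximization would take the further step of realizing all the coefficients by one training set of polynomial size.

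\smallskip\noindent\textbf{Cuts and list compression:}
Replacing an edge by two opposite arcs is the standard reduction from Max-Cut to its directed version. Keeping one partial solution per cell of a geometric grid is also standard; see the subset-sum scheme in~\cite[Section~35.5]{CLRS}, which goes back to Ibarra and Kim~\cite{IK}, and the approximate Pareto sets of Papadimitriou and Yannakakis~\cite{PY}. We recall, but have not verified, that later versions of~\cite{AM} also give an approximation scheme for a fixed number of logistic terms. No novelty is claimed for the compression technique in Section~\ref{app}.

\section{Conclusions}

On a dataset of unit vectors and their complements, two Naive Bayes classifiers suffice to test whether an edge is cut. This proves the NP-completeness of Tag Maximization in one step, for any amount of additive smoothing, even when each tag occurs on only two training products. The approximation guarantees also have a short proof once candidates are compared by their odds.

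\end{document}
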